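# A Short Correctness Proof for a Fragment of XrML

Claude

*Autonomous unpublished manuscript*

**Abstract.** XrML is a language for writing software licenses. Halpern and Weissman gave a fragment of it a semantics by translation into logic, and proved that every terminating execution of their corrected query algorithm agrees with that semantics. We give a short proof of this theorem. A translated query is valid exactly when a certain directed graph contains a path, and the algorithm is a backward search for that path. We assume that the translation uses a nonempty set of resources or that no grant has a vacuous resource quantifier. Read literally, the original statement needs this proviso as well, and we settle the degenerate case that it excludes.

## 1. Introduction

The eXtensible rights Markup Language (XrML) [ContentGuard 2001] lets principals issue licenses that grant permissions, including the permission to issue further licenses. Its specification explains what follows from a set of licenses by means of an algorithm. Halpern and Weissman [2004; 2008] found several faults in that algorithm. For a fragment of the language, they proposed a corrected algorithm, **Query2**, and a translation into first-order logic with a validity operator. Their main theorem [2008, Theorem 4.2] says that a terminating execution of **Query2** returns **true** if and only if the translation of the query is valid in the intended class of models.

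The only proof of this theorem that we know of is the original one. It uses five lemmas, three of which construct countermodels. It then establishes a three-part invariant by two inductions over auxiliary sets of conditions and conclusions. Much of the effort goes into the algorithm's loop check. While working on a conclusion $e$, the algorithm adds $e$ to a set $E$ of conclusions that may not be used. The translation depends on $E$, so the proof has to relate the validity of different formulas at different levels of the recursion.

We avoid this comparison by simplifying the translation before looking at the algorithm. Once the validity operators are evaluated, the licenses and grants become a conjunction of implications, each with at most one premise. Such a conjunction is a directed graph. Validity is then reachability, and the effect of $E$ is to delete vertices. The loop check is harmless because a path to $e$ can be cut at its first visit to $e$. This remark replaces the longest of the five lemmas. The whole argument needs one countermodel and one induction over the execution, and it assumes no result from the original paper.

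The translation expands resource quantifiers over a finite set $A$, which Halpern and Weissman take to be the set of resources met during the execution. Our proof applies to that set and to every finite superset of it. We require that $A$ be nonempty or that no grant have a vacuous resource quantifier. The original proof uses such an assumption tacitly, and Example 4.3 shows why.

The ideas that we use have a history. Li, Winsborough, and Mitchell [2003] proved that reachability in a credential graph captures the semantics of the language $RT_0$, and Clarke et al. [2001] used graph search to find certificate chains in SPKI/SDSI. Our countermodel is a special case of the least model of van Emden and Kowalski [1976]. Pruning repeated goals is a standard technique in logic programming, studied by Bol, Apt, and Klop [1991]. From Halpern and Weissman we take the observation that a translated condition has the same truth value in all the intended models. Our Proposition 4.5(a) is, in substance, a case of their Lemma A.6. The iteration in their Lemma A.12 can be read as a forward search of our graph, although they use it only to bound running time. Our contribution is to base the correctness proof on the graph.

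Sections 2 and 3 review the language and the algorithm. Section 4 gives the translation, states the theorem, and defines the graph. Section 5 applies the graph to a restricted class of queries, and Section 6 concludes. Proofs are collected in the appendix.

## 2. Syntax

Fix finite sets of primitive principals and properties. A *principal* is a union of primitive principals, regarded as a set, and $P$ is the finite set of all principals. We identify a primitive principal $p$ with $\{p\}$. Grants, conditions, conclusions, and resources are generated by the grammar

$$
\begin{array}{lll}
\mathit{grant} &::=& \forall x_1\ldots\forall x_n(\mathit{cond}\to\mathit{conc})\qquad(n\ge 0)\\
\mathit{cond} &::=& \mathbf{true}\mid \mathbf{Said}(\mathit{prin},\mathit{conc})\mid \mathit{cond}\wedge\mathit{cond}\\
\mathit{conc} &::=& \mathbf{Pr}(\mathit{prin})\mid \mathbf{Perm}(\mathit{prin},\mathtt{issue},\mathit{rsrc})\\
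\mathit{prin} &::=& \{p\}\mid\{x_p\}\mid \mathit{prin}\cup\mathit{prin}\\
\mathit{rsrc} &::=& \mathit{grant}\mid x_r.
\end{array}
$$

Here $\mathbf{Pr}$ is a property, $p$ is a primitive principal, $x_p$ is a principal variable, $x_r$ is a resource variable, and each $x_i$ is a variable of either sort. An expression without free variables is *closed*.

A *license* is a pair $(p,g)$, read "$p$ issues $g$", where $p$ is a primitive principal and $g$ is a closed grant. A *query* $(e,L,R,E)$ consists of a closed conclusion $e$ and finite sets $L$ of licenses, $R$ of closed grants, and $E$ of closed conclusions. It asks whether $e$ follows from the licenses in $L$ and the trusted grants in $R$ without the use of any conclusion in $E$. The *grants of the query* are those in $R$ and those issued in $L$. For a principal $p$, let

$$R_p=\{g\mid (p',g)\in L\text{ for some }p'\in p\}.$$

Consider a closed grant $g=\forall x_1\ldots\forall x_n(d\to c)$. An *instance* of $g$ is a grant $d\sigma\to c\sigma$, where $\sigma$ sends each $x_i$ to a member of $P$ or to a closed grant, according to its sort. For a set $A$ of closed resources, it is an *$A$-instance* if $\sigma$ can be chosen to send every resource variable $x_i$ into $A$. We say that $g$ has a *vacuous resource quantifier* if some resource variable $x_i$ is not free in $d\to c$. (Nothing below changes if principal variables are restricted throughout to primitive principals.)

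## 3. The Authorization Algorithm

For a set $\Gamma$ of closed grants and a closed conclusion $c$, let

$$D(\Gamma,c)=\{d\mid d\to c\text{ is an instance of a grant in }\Gamma\}.$$

In this notation, the algorithm of Halpern and Weissman [2008, Figures 4–6] consists of the following three procedures.

- $\mathbf{Query2}(e,L,R,E)$ sets $D:=\mathbf{Auth2}(e,L,R,E)$. It returns **true** if $\mathbf{Holds2}(d,L,\emptyset)$ returns **true** for some $d\in D$, and **false** otherwise.

- $\mathbf{Auth2}(e,L,R,E)$ returns $\emptyset$ if $e\in E$. Otherwise, for each $(p,g)\in L$, it calls
$$\mathbf{Query2}(\mathbf{Perm}(p,\mathtt{issue},g),L,R,E\cup\{e\}).$$
It returns $D(R',e)$, where $R'$ consists of $R$ and the grants $g$ for which such a call returned **true**.

- $\mathbf{Holds2}(d,L,S)$, where $S$ is a finite set of closed **Said** conditions, proceeds by cases.
  - If $d=\mathbf{true}$, it returns **true**.
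  - If $d=d_1\wedge\dots\wedge d_n$, it returns $\bigwedge_i\mathbf{Holds2}(d_i,L,S)$.
  - If $d=\mathbf{Said}(p,c)\in S$, it returns **false**.
  - If $d=\mathbf{Said}(p,c)\notin S$, it returns **true** if $\mathbf{Holds2}(d',L,S\cup\{d\})$ returns **true** for some $d'\in D(R_p,c)$, and **false** otherwise.

The sets being searched may be infinite, and the order of search is left open. A query can therefore have many executions, some of which may not terminate. We need only the evident properties of executions. A terminating execution makes finitely many calls. A search answers **true** only after one of its calls has returned **true**. It answers **false** only after the call for every member of the set has returned **false**.

For a terminating execution $X$, let $A(X)$ be the finite set of closed resources that appear, at any depth, in the first argument of a call in $X$. A finite set $A$ of closed resources *covers* $X$ if

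1. $A(X)\subseteq A$, and
2. either $A\neq\emptyset$ or no grant of the query has a vacuous resource quantifier.

## 4. Formal Semantics

### 4.1 The Translation and Its Correctness

The target logic is many-sorted first-order logic, with sorts for principals, rights, and resources. The part of its vocabulary that we need consists of a constant for each primitive principal, a constant for each closed grant, the constant $\mathtt{issue}$, the symbols $\cup$ and $\emptyset$, the predicate $\mathbf{Perm}$, and a predicate for each property. Each closed conclusion thus corresponds to an atomic formula, and we use the same symbol for both.

A model is *acceptable* if $\cup$ is associative, commutative, and idempotent, with identity $\emptyset$. A formula is *acceptably valid* if all acceptable models satisfy it. The logic also has an operator $\mathsf{Val}$, and a model satisfies $\mathsf{Val}(\varphi)$ iff $\varphi$ is acceptably valid.

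The translation has four parameters: $L$, a finite set $A$ of closed resources, a finite set $S$ of closed **Said** conditions, and a finite set $E$ of closed conclusions. Since $L$ and $A$ stay fixed, we write $s^{S,E}$ where Halpern and Weissman write $s^{L,A,S,E}$.

- **T1.** $\mathbf{true}^{S,E}=\mathbf{true}$, and $(d_1\wedge d_2)^{S,E}=d_1^{S,E}\wedge d_2^{S,E}$.

- **T2.** If $\mathbf{Said}(p,c)\in S$, then $\mathbf{Said}(p,c)^{S,E}=\mathbf{false}$. Otherwise, with $S'=S\cup\{\mathbf{Said}(p,c)\}$,
$$\mathbf{Said}(p,c)^{S,E}=\mathsf{Val}\Big(\Big(\bigwedge_{g\in R_p}g^{S',\emptyset}\Big)\Rightarrow c\Big).$$

- **T3.** $(d\to c)^{S,E}=\big(\big(\bigwedge_{c'\in E}\neg\mathsf{Val}(c'\Leftrightarrow c)\big)\wedge d^{S,E}\big)\Rightarrow c$.

- **T4.** If $g$ begins with a quantifier, then $g^{S,E}$ is the conjunction of $(d\to c)^{S,E}$ over the $A$-instances $d\to c$ of $g$.

- **T5.** For $(p,g)\in L$, the formula $(p,g)^{S,E}$ is $\mathbf{true}$ if $\mathbf{Perm}(p,\mathtt{issue},g)\in E$, and is $\mathbf{Perm}(p,\mathtt{issue},g)\Rightarrow g^{S,E}$ otherwise.

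The original definition expands quantifiers one at a time, which gives T4 up to the order and repetition of conjuncts.

**Proposition 4.1.** *Clauses T1–T5 assign a formula to every closed condition, every closed grant, and every license in $L$.*

We can now state the correctness theorem. The case $A=A(X)$ is Theorem 4.2 of Halpern and Weissman [2008], with the proviso about vacuous quantifiers made explicit.

**Theorem 4.2.** *Let $X$ be a terminating execution of $\mathbf{Query2}(e,L,R,E)$, and let $A$ cover $X$. Then $X$ returns $\mathbf{true}$ iff*

$$\Big(\bigwedge_{\ell\in L}\ell^{\emptyset,E}\wedge\bigwedge_{g\in R}g^{\emptyset,E}\Big)\Rightarrow e \tag{1}$$

*is acceptably valid.*

The proviso cannot simply be dropped.

**Example 4.3.** Suppose that no licenses have been issued and that the only trusted grant is $\forall x(\mathbf{true}\to\mathbf{Smart}(\mathit{Bob}))$, where $x$ is a resource variable. Is Bob smart? With $E=\emptyset$, **Auth2** returns $\{\mathbf{true}\}$, so **Query2** says that he is. However, no call has a resource in its first argument, so $A(X)=\emptyset$. With $A=\emptyset$, the grant translates to the empty conjunction. Formula (1) is then $\mathbf{true}\Rightarrow\mathbf{Smart}(\mathit{Bob})$, which is not acceptably valid. □

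Remark A.3 shows that the original statement fails only in this way. One could also read that statement more generously, counting a conclusion $c$ as an occurrence of the grant $\mathbf{true}\to c$. The resulting set of resources contains $A(X)$ and is never empty. Under that reading, Theorem 4.2 gives the original statement without exception.

### 4.2 The Translation as a Graph

Fix $L$, $R$, and $A$. The following definitions refer only to the translation.

**Definition 4.4.** A closed condition $d$ is *$S$-valid* if $d^{S,\emptyset}$ is acceptably valid. A closed grant *$S$-yields* $c$ if it has an $A$-instance $d\to c$ such that $d$ is $S$-valid.

We call $u$ a *guard* of $g$ if either $g\in R$ and $u=\mathbf{true}$, or $(p,g)\in L$ and $u=\mathbf{Perm}(p,\mathtt{issue},g)$.

The vertices of the graph $G$ are $\mathbf{true}$ and the closed conclusions. There is an edge from $u$ to $c$ iff $u$ is a guard of a grant that $\emptyset$-yields $c$.

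For a set $F$ of closed conclusions, a vertex is *reachable avoiding $F$* if some path from $\mathbf{true}$ to it contains no member of $F$, endpoints included. In particular, $\mathbf{true}$ is always reachable avoiding $F$. □

The graph has finitely many edges and does not depend on $E$. The next result contains everything that we need to know about the translation.

**Proposition 4.5.**

*(a) If $\mathbf{Said}(p,c)\notin S$ and $S'=S\cup\{\mathbf{Said}(p,c)\}$, then $\mathbf{Said}(p,c)$ is $S$-valid iff some grant in $R_p$ $S'$-yields $c$.*

*(b) Formula (1) is acceptably valid iff $e$ is reachable avoiding $E$.*

**Example 4.6.** Alice issues the grant $g_1=\mathbf{true}\to\mathbf{Smart}(\mathit{Bob})$, and Amy issues $g_2=\mathbf{true}\to\mathbf{Perm}(\mathit{Alice},\mathtt{issue},g_1)$. The only trusted grant is

$$\mathbf{Said}(\mathit{Alice},\mathbf{Smart}(\mathit{Bob}))\to\mathbf{Perm}(\mathit{Amy},\mathtt{issue},g_2).$$

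By part (a), its condition is $\emptyset$-valid. So the edges of $G$ form a single path, with vertices

$$\mathbf{true},\quad \mathbf{Perm}(\mathit{Amy},\mathtt{issue},g_2),\quad \mathbf{Perm}(\mathit{Alice},\mathtt{issue},g_1),\quad \mathbf{Smart}(\mathit{Bob}).$$

By part (b), it follows that Bob is smart, unless $E$ contains one of these three conclusions. **Query2** finds the same path by starting at its far end. □

## 5. Complexity

The graph also explains why the tractable queries of Halpern and Weissman are tractable. Call a query *$(n,h)$-bounded* if

- (i) it does not mention $\cup$;
- (ii) in each of its grants, at most $n$ variables are free in the condition but not in the conclusion, and all of these are principal variables; and
- (iii) whenever an execution of the query calls **Holds2**, every execution of that call has a call tree of height at most $h$.

**Corollary 5.1.** *Fix $n$, $h$, and the set of primitive principals. Then the output of $\mathbf{Query2}$ on an $(n,h)$-bounded query can be computed in polynomial time.*

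This result is due to Halpern and Weissman [2008, Theorem 5.3]. They also state an explicit polynomial bound, which we do not rederive. Our proof builds the relevant part of $G$ and searches it.

## 6. Concluding Remarks

Two features of the fragment make the proof short. First, a condition depends only on what principals have said, so it can be evaluated before we ask who has authority. Second, a license takes effect on the strength of a single permission, so the remaining inferences form paths. The parameters $S$ and $E$ then need little attention. The translation and the algorithm update $S$ in the same way, and $E$ only deletes vertices from a fixed graph.

We have not treated the rest of XrML, its extension with negation, or MPEG-21 REL. Halpern and Weissman conjecture that their results carry over to MPEG-21 REL. In that language a **Said** condition can itself depend on who has authority, so the first feature is lost and a further argument would be needed.

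## Appendix A. Proofs

**Proposition 4.1.** *Clauses T1–T5 assign a formula to every closed condition, every closed grant, and every license in $L$.*

*Proof.* Each clause refers to finitely many translations. Apart from the second case of T2, the clauses pass from a license to its grant, from a grant to its instances, from an instance to its condition, and from a conjunction to its conjuncts. So an infinite branch of the recursion would use the second case of T2 infinitely often.

Each such use adds a new condition to $S$. After the first use, that condition is a conjunct of the condition of an $A$-instance of a grant issued in $L$. There are only finitely many such conjuncts. □

For Proposition 4.5 we need one lemma, which contains our only countermodel.

**Lemma A.1.** *Let $H$ be a finite set of edges $(u,c)$, where $c$ is a closed conclusion and $u$ is $\mathbf{true}$ or a closed conclusion. For every closed conclusion $e$, the formula*

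$$\Big(\bigwedge_{(u,c)\in H}(u\Rightarrow c)\Big)\Rightarrow e$$

*is acceptably valid iff $H$ contains a path from $\mathbf{true}$ to $e$.*

*Proof.* If there is such a path, then a model of the antecedent satisfies each of its vertices in turn, and so satisfies $e$.

Suppose that there is no such path. Take a model with one right, whose principals are all the sets of primitive principals and whose resources are the closed grants. Let each constant denote the object that it names, and give $\cup$ and $\emptyset$ their usual meanings. This model is acceptable. In it, distinct closed conclusions differ in their predicate or in the value of an argument. We can therefore interpret the predicates so that a closed conclusion is true iff $H$ contains a path to it from $\mathbf{true}$. Then $u\Rightarrow c$ holds for all $(u,c)\in H$, and $e$ is false. □

**Proposition 4.5.**

*(a) If $\mathbf{Said}(p,c)\notin S$ and $S'=S\cup\{\mathbf{Said}(p,c)\}$, then $\mathbf{Said}(p,c)$ is $S$-valid iff some grant in $R_p$ $S'$-yields $c$.*

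*(b) Formula (1) is acceptably valid iff $e$ is reachable avoiding $E$.*

*Proof.* Write $\equiv$ for equivalence in all acceptable models. By T1 and T2, the formula $d^{S,E}$ does not depend on $E$, and each of its conjuncts is $\mathbf{true}$, $\mathbf{false}$, or a $\mathsf{Val}$ formula. Its truth value is thus the same in every acceptable model. So $d^{S,E}\equiv\mathbf{true}$ if $d$ is $S$-valid, and $d^{S,E}\equiv\mathbf{false}$ otherwise.

By Lemma A.1 with $H=\{(\mathbf{true},c')\}$, the formula $c'\Rightarrow c$ is acceptably valid only if $c'=c$. So $\mathsf{Val}(c'\Leftrightarrow c)$ holds iff $c'=c$. Substituting these truth values into T3 and T4 gives, for all $S$ and $E$,

$$g^{S,E}\ \equiv\ \bigwedge\{c\mid c\notin E\text{ and }g\text{ $S$-yields }c\}. \tag{2}$$

For (a), T2 says that $\mathbf{Said}(p,c)$ is $S$-valid iff $(\bigwedge_{g\in R_p}g^{S',\emptyset})\Rightarrow c$ is acceptably valid. By (2), Lemma A.1 applies with one edge from $\mathbf{true}$ to each conclusion that some grant in $R_p$ $S'$-yields. These edges contain a path to $c$ iff $c$ is one of those conclusions.

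For (b), by (2) and T5, the antecedent of (1) is equivalent to the conjunction of $u\Rightarrow c$ over the edges $(u,c)$ of $G$ with $u,c\notin E$. Apply Lemma A.1 to these edges. □

Theorem 4.2 will follow from a description of what each call computes.

**Theorem A.2.** *Fix $L$ and $R$. Let $X$ be a terminating execution of $\mathbf{Query2}$ or of $\mathbf{Holds2}$ with these parameters, and let $A$ cover $X$. Then, among the calls in $X$ that return,*

*(a) a call $\mathbf{Holds2}(d,L,S)$ returns $\mathbf{true}$ iff $d$ is $S$-valid; and*

*(b) a call $\mathbf{Query2}(c,L,R,F)$ returns $\mathbf{true}$ iff $c$ is reachable avoiding $F$.*

*Proof.* We use induction on the order in which calls return.

Both procedures end with the same kind of search, which we treat first. Suppose that the current call has $c$ in its first argument and searches $D(\Gamma,c)$ by making calls $\mathbf{Holds2}(d',L,S')$, where $\Gamma$ is a set of grants of the query. We claim that

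$$\text{the search answers }\mathbf{true}\text{ iff some grant in }\Gamma\text{ $S'$-yields }c. \tag{3}$$

Suppose that it answers **false**. Then $\mathbf{Holds2}(d',L,S')$ has returned **false** for every instance $d'\to c$ of a grant in $\Gamma$. By the induction hypothesis, no such $d'$ is $S'$-valid, so no grant in $\Gamma$ $S'$-yields $c$.

Suppose that it answers **true**. Then $\mathbf{Holds2}(d',L,S')$ has returned **true** for some such instance, and $d'$ is $S'$-valid by the induction hypothesis. Both $d'$ and $c$ occur in first arguments of calls. So every resource that was substituted for a free variable to form $d'\to c$ lies in $A(X)\subseteq A$. If the grant has a vacuous resource quantifier, then $A\ne\emptyset$, and its variable can be given any value in $A$. Thus $d'\to c$ is an $A$-instance. This proves (3).

For (a), the cases $d=\mathbf{true}$ and $d\in S$ are immediate from T1 and T2. A conjunction is $S$-valid iff all its conjuncts are, so that case follows from the induction hypothesis. If $d=\mathbf{Said}(p,c)\notin S$, combine Proposition 4.5(a) with (3), taking $\Gamma=R_p$ and $S'=S\cup\{d\}$.

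For (b), if $c\in F$, then the call returns **false** and $c$ is not reachable avoiding $F$. So suppose that $c\notin F$. By the induction hypothesis, the set $R'$ built by **Auth2** consists of the grants that have a guard reachable avoiding $F\cup\{c\}$. Apply (3) with $\Gamma=R'$ and $S'=\emptyset$. It shows that the call returns **true** iff

$$G\text{ has an edge }(u,c)\text{ such that }u\text{ is reachable avoiding }F\cup\{c\}.$$

Such an edge completes a path to $c$ that avoids $F$. Conversely, given a path from $\mathbf{true}$ to $c$ that avoids $F$, the edge by which it first enters $c$ is such an edge. □

**Theorem 4.2.** *Let $X$ be a terminating execution of $\mathbf{Query2}(e,L,R,E)$, and let $A$ cover $X$. Then $X$ returns $\mathbf{true}$ iff formula (1) is acceptably valid.*

*Proof.* By Theorem A.2(b) and Proposition 4.5(b), each side holds iff $e$ is reachable avoiding $E$. □

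**Remark A.3.** The set $A(X)$ covers $X$ whenever it is nonempty. So the original statement can fail only if $A=A(X)=\emptyset$, and this case is easily settled.

If $e\in E$, then $X$ returns **false**, and (1) is not acceptably valid by Proposition 4.5(b). If $e\notin E$, then $L=\emptyset$, since otherwise **Auth2** would make a call that mentions an issued grant. Every **Said** condition then fails, both in the algorithm and in the translation. Hence $X$ returns **true** iff some grant in $R$ has an instance $\mathbf{true}\wedge\dots\wedge\mathbf{true}\to e$. By Proposition 4.5(b), formula (1) is acceptably valid iff some such grant has no resource variable in its quantifier prefix. The two disagree exactly when such grants exist and each has a resource quantifier in its prefix, as in Example 4.3. □

**Corollary 5.1.** *Fix $n$, $h$, and the set of primitive principals. Then the output of $\mathbf{Query2}$ on an $(n,h)$-bounded query can be computed in polynomial time.*

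*Proof.* Let $g$ be a grant of the query and let $c$ be a closed conclusion. By (i), matching $c$ against the conclusion of $g$ determines the variables that are free there. So, by (ii), $D(\{g\},c)$ has at most $\#(P)^n$ members. Each has length $O(|g|\,|c|)$, and they can be listed in polynomial time. In particular, call trees are finitely branching. Calls to **Query2** nest at most $\#(L)+2$ deep, and (iii) bounds the nesting of **Holds2**. Thus every execution terminates. Let $X$ be any execution.

Let $V$ consist of $\mathbf{true}$, $e$, and all the guards. For each conclusion $c\in V$, each grant $g$ of the query, and each $d\in D(\{g\},c)$, run $\mathbf{Holds2}(d,L,\emptyset)$, giving up if the height of the call tree exceeds $h$. If the run returns **true**, record the edge $(u,c)$ for every guard $u$ of $g$. Since $h$ is fixed, each run makes polynomially many calls, with arguments of polynomial length. Answer **true** iff the recorded edges contain a path from $\mathbf{true}$ to $e$ that avoids $E$.

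To see that this answer is right, choose a finite nonempty $A$ that contains $A(X)$, the closed resources appearing in $V$, and $A(Y)$ for every completed run $Y$. Every recorded edge comes from an $A$-instance whose condition is $\emptyset$-valid, by Theorem A.2(a), and so is an edge of $G$. Hence, if we answer **true**, then so does $X$, by Theorem A.2(b).

Conversely, suppose that a call $\mathbf{Query2}(c,L,R,F)$ in $X$ returns **true**. Then $c\in V\setminus E$, and $\mathbf{Holds2}(d,L,\emptyset)$ has returned **true** in $X$ for some $g\in R'$ and $d\in D(\{g\},c)$. By (iii), our run on $d$ is completed, and by Theorem A.2(a) it also returns **true**. Since $g\in R'$, some guard $u$ of $g$ is either $\mathbf{true}$ or the first argument of a call to **Query2** that returned **true** earlier. The edge $(u,c)$ is recorded. So, if $X$ returns **true**, following such edges backward from $e$ gives the required path. □

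## References

Bol, R. N., Apt, K. R., and Klop, J. W. 1991. An analysis of loop checking mechanisms for logic programs. *Theoretical Computer Science 86*, 35–79.

Clarke, D., Elien, J.-E., Ellison, C., Fredette, M., Morcos, A., and Rivest, R. L. 2001. Certificate chain discovery in SPKI/SDSI. *Journal of Computer Security 9*, 285–322.

ContentGuard. 2001. *eXtensible rights Markup Language (XrML) 2.0 Specification.*

Halpern, J. Y. and Weissman, V. 2004. A formal foundation for XrML. In *Proceedings of the 17th IEEE Computer Security Foundations Workshop.*

Halpern, J. Y. and Weissman, V. 2008. A formal foundation for XrML. *Journal of the ACM 55*, 1. Numbered results are cited from arXiv:0808.1215.

Li, N., Winsborough, W. H., and Mitchell, J. C. 2003. Distributed credential chain discovery in trust management. *Journal of Computer Security 11*, 1, 35–86.

van Emden, M. H. and Kowalski, R. A. 1976. The semantics of predicate logic as a programming language. *Journal of the ACM 23*, 4, 733–742.
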